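\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\cstar}{C^{*}}
\newcommand{\phat}{\hat p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bfseries A direct proof that leakage cannot be read from model predictions alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A predictive model leaks when its scores draw on information that is missing at the
time of prediction. Jacobs recently proved that a calibrated leak is statistically
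identical to some honest model, for an auditor who sees only predictions and
outcomes. His proof builds an honest model on a new probability space and then uses
calibration to identify its law with that of the leak. We show that both steps can
be dropped. It suffices to keep the predictions and outcomes as they are and to take
the $\sigma$-algebra generated by the prediction as the admissible information. This
proves the full theorem without auxiliary lemmas, gives identical data in place of
identically distributed data, and covers miscalibrated leaks as well. We also reduce
the companion purity ceiling, previously proved by rearrangement, to one identity.
Finally, we show that under Jacobs's two priors his two criteria detect every
calibrated leak that is detectable from the population law.
\end{abstract}

\section{Introduction}

A risk model can look far better in evaluation than in use if its inputs were
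recorded after the moment at which it is meant to be applied. This is a common form
of leakage \citep{kaufman2012}, a failure that has undermined published findings in
many fields \citep{kapoor2023}. Since a reviewer often receives only a column of
predicted risks and a column of outcomes, it matters how much those two columns can
reveal.

\citet{jacobs2026} gave the basic limit. His main theorem (Proposition~1 there) says
that the output law of a calibrated leaky procedure is also the output law of an
honest one, so that no diagnostic separates the two. The proof, the only one we know
of, rests on two lemmas. A determination lemma recovers a calibrated law from its
score marginal. A realizability lemma draws a new covariate from that marginal,
draws a new Bernoulli outcome given the covariate, and invokes determination to
identify the resulting law.

Forecast evaluation has long used a device that suggests a shorter route, namely
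replacing a forecaster's information set by the $\sigma$-algebra that the forecast
generates. A binary forecast is calibrated exactly when it is ideal for that
$\sigma$-algebra; see \citet[Theorem~2.12 of the arXiv version]{gneiting2013},
\citet{tsyplakov2011} and \citet[Section~2.1]{satopaa2017}. The device comes from
that literature, and our contribution is to apply it to leakage. Our question is
\emph{whether the honest model has to be built at all.} It does not, because the
leaky model's own score and outcome already serve.

\paragraph{Contributions.}
(i) A proof of the impossibility theorem that introduces no new random variable and
needs no calibration to produce the honest model (Section~\ref{sec:impossibility}).
(ii) A proof of the purity ceiling without the Hardy--Littlewood inequality
(Section~\ref{sec:visible}). (iii) An exact description of the calibrated laws
compatible with honesty under the two priors of \citep{jacobs2026}
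(Section~\ref{sec:boundary}). The proofs use only elementary properties of
conditional expectation, and no result of \citep{jacobs2026}.

\section{Framework}
\label{sec:framework}

\paragraph{Setup.}
We work in the setting of \citep{jacobs2026}. A \emph{procedure} is a triple
$(\phat,y,\G)$ on a probability space, where $\phat\in[0,1]$ is the predicted risk,
$y\in\{0,1\}$ is the outcome, and $\G$ is the sub-$\sigma$-algebra of information
admissible at prediction time. As in \citep[Appendix~A]{jacobs2026}, the procedure
is \emph{honest} if $\phat$ is $\G$-measurable, and \emph{leaky} otherwise. It is
\emph{calibrated} if $\E[y\mid\phat]=\phat$ almost surely. Its \emph{output law} $P$
is the law of $(\phat,y)$, its \emph{score marginal} $F$ is the law of $\phat$, and
its base rate is $\pi=\E[y]$.

\paragraph{Diagnostics.}
A \emph{diagnostic} is either a functional $T(P)$, or a measurable function of $n$
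independent draws from $P$ and an independent seed with a fixed law $\nu$. A
\emph{test} is a diagnostic whose two values are ``flag'' and ``pass.''

\paragraph{Concordance and purity.}
These two quantities enter only the companion results. Whenever concordance appears
we assume $0<\pi<1$. For a real score $s$, with $(s',y')$ an independent copy of
$(s,y)$, put
\[
\cstar(s)=\Prob(s>s'\mid y=1,\,y'=0)+\tfrac12\,\Prob(s=s'\mid y=1,\,y'=0),
\]
and write $\cstar=\cstar(\phat)$. A \emph{head} is a weight
$a=\one\{\phat>t\}+\lambda\one\{\phat=t\}$ of mass $u=\E[a]>0$, where
$\lambda\in[0,1]$ allows ties to be split at random. Its \emph{purity} is
$\rho=\E[ay]/u$, the event rate among the top fraction $u$ of the scores.

\section{The impossibility theorem}
\label{sec:impossibility}

Honesty is a condition on the pair $(\phat,\G)$, while the auditor sees the pair
$(\phat,y)$. We can therefore make a procedure honest by changing only the entry
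that the auditor does not see. Define its \emph{twin} by
\begin{equation}
(\phat,\,y,\,\G)\;\longmapsto\;(\phat,\,y,\,\sigma(\phat)).
\label{eq:twin}
\end{equation}

\begin{proposition}[Invisibility of leakage]
\label{prop:main}
\leavevmode
\begin{enumerate}
\item[(a)] If two procedures have the same output law, every diagnostic has the same
distribution under both.
\item[(b)] Two calibrated procedures with the same score marginal have the same
output law.
\item[(c)] Every procedure, calibrated or not, has the same output law as an honest
procedure, namely its twin. In the calibrated case the twin's prediction is the true
risk given the twin's admissible information.
\end{enumerate}
In particular, every calibrated leak shares its score marginal with some calibrated
honest procedure, and no diagnostic distinguishes it from any such procedure.
\end{proposition}

Parts (a), (b) and the calibrated case of (c) contain the three assertions of
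\citep[Proposition~1]{jacobs2026}. The proof, a few lines long, is in
Appendix~\ref{app:proofs}.

\begin{remark}[The twin is as honest as the original witness]
\label{rem:witness}
Changing $\G$ does not weaken the theorem. The honest model of \citep{jacobs2026} is
specified by a covariate $X\sim F$, an outcome with $\Prob(y=1\mid X)=X$, the
prediction $X$, and the admissible information $\sigma(X)$. The twin of a calibrated
leak meets all four requirements with $X=\phat$. Moreover, any proof must be free to
change the admissible information, as Jacobs also points out. For example, if $\G$
is held trivial then every honest prediction is constant, and the calibrated leak
$\phat=y$ with $0<\pi<1$ has no honest counterpart.
\end{remark}

\begin{remark}[Dependent rows]
\label{rem:dependent}
Let $(\phat_i,y_i,\G_i)$, $i=1,\dots,n$, be rows with any joint distribution, as
arises with out-of-fold predictions. Applying \eqref{eq:twin} to each row makes every
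row honest and alters no datum. Every statistic of the data thus keeps its value,
realization by realization, with no independence assumption.
\end{remark}

It follows that a test which flags each honest procedure with probability at most
$\alpha$ also flags each leaky procedure with probability at most $\alpha$. Power can
come only from a prior that excludes some honest procedures. The first such prior
concerns discrimination. Say that a procedure \emph{obeys the ceiling} $c$ if
$\cstar(s)\le c$ for every $\G$-measurable score $s$.

\begin{corollary}[What a ceiling excludes]
\label{cor:ceiling}
A calibrated law is the output law of an honest procedure obeying the ceiling $c$ if
and only if $\cstar\le c$.
\end{corollary}

Thus a calibrated leak that raises $\cstar$ stays compatible with honesty until it
crosses an externally supplied ceiling. This recovers
\citep[Corollary~1]{jacobs2026}.

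\section{What remains visible}
\label{sec:visible}

The second prior is qualitative. Call a procedure \emph{non-deterministic} if there
is no event $S\in\G$ with $\Prob(S)>0$ and $\Prob(y=1\mid S)=1$. Write
$\mu=\E[y\mid\G]$ for the admissible risk. The following is
\citep[Lemma~3]{jacobs2026}, together with the uniform bound obtained in its proof.

\begin{lemma}[Purity ceiling]
\label{lem:purity}
For an honest, non-deterministic procedure, every head has purity $\rho<1$. If also
$\mu\le M$ almost surely, then $\rho\le M$. Under non-determinism, a head of purity
one therefore implies leakage.
\end{lemma}

The original proof first finds the best admissible selection of each mass, using
quantiles of $\mu$ and the Hardy--Littlewood inequality. That optimization is not
needed. The head at hand is itself $\G$-measurable, so
\begin{equation}
u\,(1-\rho)=\E[a(1-y)]=\E[a(1-\mu)],
\label{eq:purity}
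\end{equation}
and both bounds are read off from the right-hand side (Appendix~\ref{app:proofs}).

\section{The exact boundary}
\label{sec:boundary}

Corollary~\ref{cor:ceiling} and Lemma~\ref{lem:purity} give two ways of refuting
honesty. The twin shows that, for calibrated laws, these two priors allow no third.

\begin{corollary}[The two criteria are exhaustive]
\label{cor:boundary}
A calibrated law is the output law of an honest, non-deterministic procedure obeying
the ceiling $c$ if and only if $\cstar\le c$ and no head has purity one. The last
condition is equivalent to $F(\{1\})=0$.
\end{corollary}

Taking $c=1$ covers an auditor who has no ceiling. For that auditor, a calibrated
law refutes honesty precisely when it puts positive mass on the prediction $1$.

\section{Discussion}

The argument in \citep{jacobs2026} is already short, and our proofs of parts (a) and
(b) of Proposition~\ref{prop:main} are the same in substance as the ones given there.
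Part (b) is the classical factorization of a forecast--outcome law
\citep{degroot1983,murphy1987}. The simplification is in part (c), which is the only
part that involves honesty. Table~\ref{tab:compare} lists the steps removed.

\begin{table}[ht!]
\centering
\caption{Steps used to show that a leak has an indistinguishable honest counterpart.}
\label{tab:compare}
\vspace{0.2cm}
\begin{tabular}{@{}lcc@{}}
\toprule
Step & Proof in \citep{jacobs2026} & Present proof\\
\midrule
Let the score generate the admissible information & yes & yes\\
Build a new space carrying a covariate $X\sim F$ & yes & no\\
Generate a new outcome from a Bernoulli kernel & yes & no\\
Match the two laws by calibration and determination & yes & no\\
Pass from the law of one row to the law of the sample & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The role of calibration.}
Calibration makes the twin an optimal predictor, but the twin is honest without it.
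A failed calibration check is therefore evidence of leakage only if honest models
are assumed to be calibrated. The miscalibrated regime in the trichotomy of
\citep{jacobs2026} should be read with that assumption.

\paragraph{What has to be matched.}
For two \emph{given} calibrated models, part (b) needs equal score marginals, and
equal concordance is not enough. Take one marginal uniform on the two points
$\{1/4,3/4\}$ and the other uniform on the interval $[1/8,7/8]$. Both have $\pi=1/2$,
and in both the mean distance between two independent scores is $1/4$. By
\eqref{eq:concordance} below, both have $\cstar=3/4$. Yet a single prediction tells
them apart almost surely.

\section{Limitations}
Like the original theorem, Proposition~\ref{prop:main} concerns an auditor who does
not know $\G$. It does not say that an honest model of equal performance can be
fitted from the baseline variables of the actual study. Lemma~\ref{lem:purity} and
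the corollaries are statements about population laws, and give no finite-sample
error rates. We do not address the empirical findings of \citep{jacobs2026}.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(a) A diagnostic is either $T(P)$ or a fixed function of an input with law
$P^{\otimes n}\otimes\nu$, so its distribution depends only on $P$.

(b) For a Borel set $A\subseteq[0,1]$, calibration gives
\[
P(A\times\{1\})=\E[y\,\one_A(\phat)]=\E[\phat\,\one_A(\phat)]=\int_A p\,F(dp),
\]
and $P(A\times\{0\})$ is $F(A)$ minus this. So $F$ determines $P$.

(c) The twin is honest because $\phat$ is $\sigma(\phat)$-measurable, and it has the
same pair $(\phat,y)$. Its true risk is $\E[y\mid\sigma(\phat)]$, which in the
calibrated case equals $\phat$ by definition.

The final assertion follows: (c) supplies the honest procedure, and (b) with (a)
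gives indistinguishability.
\end{proof}

This completes the proof of the main theorem. The remaining proofs concern the
companion results. The next one contains a standard pairwise proof that the true
risk maximizes concordance; compare \citep{clemencon2008}.

\begin{proof}[Proof of Corollary~\ref{cor:ceiling}]
In an honest procedure $\phat$ is itself $\G$-measurable, so the ceiling forces
$\cstar\le c$.

Conversely, suppose $\cstar\le c$ and take the twin of any procedure with the given
law. Its admissible scores have the form $s=g(\phat)$ with $g$ Borel. Let
$(\phat',y')$ be an independent copy of $(\phat,y)$, and put $s'=g(\phat')$. The
definition of concordance gives
\[
2\pi(1-\pi)\big(\cstar(s)-\tfrac12\big)=\E[y(1-y')\sgn(s-s')]
=-\E[y'(1-y)\sgn(s-s')],
\]
where the second equality exchanges the two copies. Add the two expressions, and use
$y(1-y')-y'(1-y)=y-y'$ and $\E[y-y'\mid\phat,\phat']=\phat-\phat'$. This yields
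\begin{equation}
4\pi(1-\pi)\big(\cstar(s)-\tfrac12\big)
=\E[(\phat-\phat')\sgn(s-s')]\le\E|\phat-\phat'|,
\label{eq:concordance}
\end{equation}
with equality for $s=\phat$. Hence $\cstar(s)\le\cstar\le c$, and the twin obeys the
ceiling.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:purity}]
The event $S=\{\mu=1\}$ lies in $\G$ and satisfies
$\E[(1-y)\one_S]=\E[(1-\mu)\one_S]=0$. By non-determinism it is null, so $1-\mu>0$
almost surely. Honesty makes $a$ measurable with respect to $\G$, which gives
\eqref{eq:purity}. Since $a\ge0$ and $\E[a]=u>0$, the right-hand side of
\eqref{eq:purity} is positive, and it is at least $u(1-M)$ when $\mu\le M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
By calibration, every head satisfies $u(1-\rho)=\E[a(1-\phat)]$. If $F(\{1\})=0$,
this is always positive. If $F(\{1\})>0$, it vanishes for the head
$a=\one\{\phat=1\}$. This proves the last assertion.

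The two conditions are necessary by Corollary~\ref{cor:ceiling} and
Lemma~\ref{lem:purity}. Suppose that they hold. The twin is honest, and it obeys the
ceiling by \eqref{eq:concordance}. Since $\phat<1$ almost surely, every
$S\in\sigma(\phat)$ with $\Prob(S)>0$ has
$\E[(1-y)\one_S]=\E[(1-\phat)\one_S]>0$. So the twin is also non-deterministic.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Kaufman et~al.(2012)]{kaufman2012}
S.~Kaufman, S.~Rosset, C.~Perlich, and O.~Stitelman.
Leakage in data mining: formulation, detection, and avoidance.
\emph{ACM Transactions on Knowledge Discovery from Data}, 6(4):15, 2012.

\bibitem[Kapoor and Narayanan(2023)]{kapoor2023}
S.~Kapoor and A.~Narayanan.
Leakage and the reproducibility crisis in machine-learning-based science.
\emph{Patterns}, 4(9):100804, 2023.

\bibitem[Jacobs(2026)]{jacobs2026}
L.~A. Jacobs.
A prior-free blind detection of information leakage from model predictions.
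arXiv:2606.11267, 2026.

\bibitem[Gneiting and Ranjan(2013)]{gneiting2013}
T.~Gneiting and R.~Ranjan.
Combining predictive distributions.
\emph{Electronic Journal of Statistics}, 7:1747--1782, 2013. arXiv:1106.1638.

\bibitem[Tsyplakov(2011)]{tsyplakov2011}
A.~Tsyplakov.
Evaluating density forecasts: a comment.
MPRA Paper 31233, 2011.

\bibitem[Satop{\"a}{\"a}(2017)]{satopaa2017}
V.~A. Satop{\"a}{\"a}.
Combining information from multiple forecasters: inefficiency of central tendency.
arXiv:1706.06006, 2017.

\bibitem[DeGroot and Fienberg(1983)]{degroot1983}
M.~H. DeGroot and S.~E. Fienberg.
The comparison and evaluation of forecasters.
\emph{The Statistician}, 32:12--22, 1983.

\bibitem[Murphy and Winkler(1987)]{murphy1987}
A.~H. Murphy and R.~L. Winkler.
A general framework for forecast verification.
\emph{Monthly Weather Review}, 115:1330--1338, 1987.

\bibitem[Cl{\'e}men{\c{c}}on et~al.(2008)]{clemencon2008}
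S.~Cl{\'e}men{\c{c}}on, G.~Lugosi, and N.~Vayatis.
Ranking and empirical minimization of $U$-statistics.
\emph{Annals of Statistics}, 36(2):844--874, 2008.

\end{thebibliography}

\end{document}
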